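# Which Optimal Policy Does Optimism Choose? Reconciling Aggregate and Per-Round Safety in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner can be asked to keep its risk low on average, or to avoid unsafe arms in each round. When the best safe arm is also an optimal randomised policy, a learner who knows the means meets both demands by playing that arm. We ask whether a learner who does not know them can do the same.

We first determine what the standard policy methods do. For any number of constraints, their proportions of play converge almost surely to a deterministic point of the set of optimal policies, given by a max–min square-root entropy. This point uses every unsafe arm that some optimal policy uses.

We then find the price of avoiding these arms. With $K$ arms and horizon $T$, a worst-case aggregate regret of $B$ forces a per-round regret of order $KT^2/B^2$, and a simple strategy attains this up to constants and an additive $\sqrt{KT\log T}$. Each criterion alone has rate $\widetilde O(\sqrt{KT})$, but the two together have rate $\Theta(K^{1/3}T^{2/3})$. When the best safe arm is the only optimal policy, the same strategy has logarithmic per-round regret.

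## 1 Introduction

In a safe bandit problem, arm $k$ has an unknown mean reward $\mu^k$ and an unknown mean risk $\nu^k$, and the learner is given a tolerance $\alpha$. There are two established ways to score its actions $A_t$. The *aggregate* formulation (Agrawal & Devanur, 2014) competes with the value $V^*$ of the best distribution over arms whose mean risk is at most $\alpha$. The *per-round* formulation of Chen, Gangrade & Saligrama (2022) competes with the reward $\mu^*$ of the best safe arm, and charges for each unsafe play. The two regrets are

$$\mathcal G_T=\max\Big\{0,\ \sum_{t\le T}(V^*-\mu^{A_t}),\ \sum_{t\le T}(\nu^{A_t}-\alpha)\Big\},\qquad \mathcal R_T=\sum_{t\le T}\max\{\mu^*-\mu^{A_t},\ \nu^{A_t}-\alpha\}.$$

If $V^*>\mu^*$, these demands conflict even when the means are known. If $V^*=\mu^*$, the best safe arm meets both. Chen et al. (§6.1) simulated two policy methods, BwCR and Pess, on two instances of the second kind, and saw many unsafe plays on both. Their first instance has several optimal policies, and they suggested that the methods settle on one at random. We ask which optimal policy is in fact selected, and whether any learner with an aggregate guarantee could select the safe one.

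**Dose Plateaus.** Suppose that two doses of a drug are equally effective, and that only the lower one is safe. Every mixture of the two that respects the risk budget is optimal in aggregate, although the higher dose benefits nobody. An aggregate regret bound does not say how many patients will receive it.

Our contributions are as follows.

**Optimism Selects a Centre.** The proportions of play of BwCR and Pess converge almost surely to an explicit centre of the optimal set (Theorem 1). Neither the linear program nor its dual needs a unique solution. On the first instance of Chen et al., BwCR gives the unsafe arm a limiting share of exactly $24/73$. On the second, it plays that arm $(1+o(1))\sqrt{200\,T\log T}$ times (Proposition 2).

**A Strategy for Both Criteria.** We give a strategy with a parameter $\eta$ whose aggregate regret is $O(\eta T)$ on every instance. When $V^*=\mu^*$, its per-round regret is $O(K/\eta^2+\sqrt{KT\log T})$. This improves to $O(\log T)$ when the optimal policy is unique (Theorem 3).

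**The Price of a Tie.** Any learner with aggregate regret at most $\eta T$ must make $\Omega(\eta^{-2})$ plays of each arm that an optimal policy uses (Theorem 4). This determines the trade-off between the two criteria (Corollary 5). It also shows that the first failure seen by Chen et al. is unavoidable up to logarithmic factors, whereas the second can be repaired.

### 1.1 Related Work

**Aggregate and Per-Round Formulations.** BwCR is due to Agrawal & Devanur (2014), and Pess to Pacchiano et al. (2021). Sankararaman & Slivkins (2021) obtain logarithmic aggregate regret for knapsack instances on which a single arm is optimal. Kagrecha et al. (2020) and Chen et al. (2022) compete with the best safe arm. Gangrade et al. (2024) trade efficacy against safety in linear bandits. Each of these works within one formulation, while we require one learner to serve both.

**Limiting Proportions.** Without constraints, Kalvit & Zeevi (2021) showed that UCB divides its plays evenly among tied optimal arms. Khamaru & Zhang (2024) used such stability for inference, and Yan & Zhong (2026) established it for optimistic forms of Thompson sampling. In that setting the optimal set is a simplex, and the limit is found by equating the indices of tied arms. Under constraints it is a general polytope, and the bonuses are priced by multipliers that need not be unique. Theorem 1 covers this case, and recovers the even split when the constraints are slack.

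Our proof draws on two known ideas. One is the max–min formula for the marginal value of a linear program (Mills, 1956; Williams, 1963). The other is the view of optimistic play as a Frank–Wolfe iteration (Berthet & Perchet, 2017).

**Competing Objectives.** Sinha et al. (2021) found the rate $K^{1/3}T^{2/3}$, up to logarithms, for bandits with known costs and a cost subsidy. Our lower bound uses a similar tension, with unknown risks and a randomised comparator. Our strategy uses the widths of MOSS (Audibert & Bubeck, 2009) and a handicap in the spirit of Lattimore (2015).

## 2 Definitions and Setup

We allow $m\ge1$ risks, with tolerances $\alpha\in(0,1)^m$, and set $\rho=1/\min_i\alpha_i$. Each play of arm $k\in[1:K]$ returns an independent draw from a law on $[0,1]\times[0,1]^m$ with mean $(\mu^k,\nu^k)$. Arm 1 is a *placebo* that always returns zeros. An instance is *Bernoulli* if all coordinates are independent Bernoulli variables. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate.

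An arm is *safe* if $\nu^k\le\alpha$. Let $k^*$ be a safe arm of largest reward, with means $(\mu^*,\nu^*)$. Put $\Delta^k=(\mu^*-\mu^k)_+$ and $\Gamma^k=\max_i(\nu_i^k-\alpha_i)_+$. Then $\mathcal R_T=\sum_{t\le T}\Delta^{A_t}\vee\Gamma^{A_t}$, and the maximum defining $\mathcal G_T$ has one term for each risk. We write $\mathcal U_T$ for the number of unsafe plays. Arm $k$ has been played $N_t^k$ times before round $t$, with empirical means $\widehat\mu_t^k,\widehat\nu_t^k$.

A *policy* is a distribution $y$ over arms, and it is *feasible* if $\sum_ky^k\nu^k\le\alpha$. Let $V^*$ be the largest value of $\langle y,\mu\rangle$ over feasible policies, and $F$ the set of policies attaining it. The *reduced costs* and *optimal multipliers* are

$$g^k(\lambda)=V^*-\mu^k+\langle\lambda,\nu^k-\alpha\rangle,\qquad \Lambda=\{\lambda\in\mathbb R_+^m: g^k(\lambda)\ge0\text{ for all }k\}.$$

By duality, $\Lambda$ is non-empty. The condition $g^1(\lambda)\ge0$ gives $\|\lambda\|_1\le\rho$ on $\Lambda$.

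An instance is *pure* if $k^*$ is unique and $\mu^*=V^*$. A pure instance is *strict* if playing $k^*$ is the only optimal policy, and *tied* otherwise. On a tied instance, every other optimal policy uses an unsafe arm. By strict complementarity (Goldman & Tucker, 1956), a pure instance is strict exactly when

$$g_*:=\max_{\lambda\in\Lambda}\min_{k\ne k^*}g^k(\lambda)>0.$$

Finally, $d(\cdot\|\cdot)$ is the Bernoulli KL divergence.

## 3 The Limit of Policy Methods

A *policy method* plays each arm once. In each later round it forms indices $U_t^k\in\mathbb R$ and $L_t^k\in\mathbb R^m$, and draws $A_t$ from a maximiser $\pi_t$ of

$$V_t=\max\Big\{\sum_k\pi^kU_t^k:\ \pi\text{ a policy},\ \sum_k\pi^kL_t^k\le\alpha\Big\}.\tag{1}$$

Ties may be broken by any rule that depends on the history. Let $\gamma_t\sim\log t$ be non-decreasing. We treat two families of indices, and attach *weights* $c^k(\lambda)$ to each.

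- **KL indices.** $U_t^k$ is the largest $q$ with $N_t^kd(\widehat\mu_t^k\|q)\le\gamma_t$, and each coordinate of $L_t^k$ is the corresponding smallest $q$ for that risk. This is BwCR as run by Chen et al. Here we assume $0<\mu^k<1$ for $k\ge2$, and set
$$c^k(\lambda)=\sqrt{2\mu^k(1-\mu^k)}+\sum_i\lambda_i\sqrt{2\nu_i^k(1-\nu_i^k)}.$$
- **Hoeffding indices.** Fix $a>0$ and $b\in\mathbb R$ with $a+\rho b>0$. For $k\ge2$, set
$$U_t^k=\widehat\mu_t^k+a\sqrt{\gamma_t/N_t^k},\qquad L_t^k=\widehat\nu_t^k-b\sqrt{\gamma_t/N_t^k},\qquad c^k(\lambda)=a+b\|\lambda\|_1.$$
The placebo's indices and weight are zero. Taking $b>0$ gives a doubly optimistic method. Taking $b<0$ and $a=(1+2\rho)|b|$ gives an anytime form of Pess, with the reward inflation that its authors prescribe.

Define

$$h(x,\lambda)=\sum_kc^k(\lambda)\sqrt{x^k},\qquad H(x)=\min_{\lambda\in\Lambda}h(x,\lambda).$$

The idea is that all policies in $F$ have the same true value, so the bonuses decide between them. When the proportions of play are $x$, the bonus of arm $k$, priced at $\lambda$, is proportional to $c^k(\lambda)/\sqrt{x^k}$. Up to a factor, this is the gradient of $h$. The following is proved in §B.1.

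**Theorem 1.** *For either family of indices, $H$ has a unique maximiser $x_\circ$ over $F$, and almost surely*

$$N_T^k/T\longrightarrow x_\circ^k\quad\text{for every arm }k.$$

*For $k\ge2$, we have $x_\circ^k>0$ if and only if some optimal policy uses arm $k$. In particular, on every tied instance, $\mathcal U_T/T$ converges to a positive constant.*

Since the limit is deterministic, Anscombe's (1952) theorem shows that the empirical means of each arm with $x_\circ^k>0$ obey the usual central limit theorem, despite the adaptive sampling.

For a dose plateau with risks $\alpha-s$ and $\alpha+\Gamma$, the limiting share of the unsafe dose is $\min\{1/2,\ s/(s+\Gamma)\}$. Thus a safer low dose can lead to more patients receiving the high one.

On strict instances, Theorem 1 gives $\mathcal R_T=o(T)$. The regret can still be far from logarithmic, because the method spends the slack that its own optimism creates (§B.2).

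**Proposition 2.** *Let $m=1$ and use KL indices. Consider a strict instance with $\nu^*=\alpha$, in which some unsafe arm has mean reward at least $\mu^*$. Then almost surely*

$$\mathcal R_T=(1+o(1))\sqrt{8\alpha(1-\alpha)\,T\log T}.$$

## 4 Reluctant Mixing

We now describe a strategy that plays a single plausibly safe arm unless a mixture looks better by a margin $\eta$. It knows the horizon $T\ge3$, and uses two widths:

$$w(n)=\sqrt{\frac{\log_+(1/(n\eta^2))}{n}},\qquad W(n)=\sqrt{\frac{2\log T}{n}},$$

where $\log_+x=\log(x\vee1)$.

> **Algorithm 1: Reluctant Mixing**
>
> Play each arm once. Then, in each round $t$:
> 1. Solve (1) with $U_t^k=\widehat\mu_t^k+w(N_t^k)$ and $L_t^k=\widehat\nu_t^k-w(N_t^k)$, obtaining $V_t$ and $\pi_t$.
> 2. Set $\Pi_t=\{k:\widehat\nu_t^k-W(N_t^k)\le\alpha\}$.
> 3. Let $k_t$ maximise $J_t^k=\widehat\mu_t^k+(3+2\rho)W(N_t^k)$ over $\Pi_t$.
> 4. If $V_t\le J_t^{k_t}+\eta$, play $k_t$ (a *single* round). Otherwise draw $A_t\sim\pi_t$ (a *mixed* round).

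Steps 2 and 3 are the doubly optimistic rule of Chen et al. with an inflated reward bonus. The inflation covers the value of the slack that optimism attributes to $k^*$, which removes the effect in Proposition 2. The margin stops the exploration of tied mixtures once they are known to accuracy $\eta$. The narrow width $w$ keeps a logarithm out of the cost of that exploration.

In this section and the next, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $m$. The following is proved in §C.

**Theorem 3.** *Let $\sqrt{K\log T/T}\le\eta<1$. On every instance, Algorithm 1 has $\mathbb E[\mathcal G_T]\le C\eta T$. On every pure instance,*

$$\mathbb E[\mathcal R_T]\le C\min\Big\{\sqrt{KT\log T},\ \sum_{k\ne k^*}\frac{\log T}{\Delta^k\vee\Gamma^k}\Big\}+CK\min\Big\{\frac1{\eta^2},\ \frac{\log T}{g_*^2}\Big\}.$$

With the smallest permitted $\eta$, the aggregate regret is $O(\sqrt{KT\log T})$ on all instances, and the per-round regret is logarithmic on all strict ones.

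## 5 Lower Bound

The term $K/\eta^2$ cannot be improved. The reason is that an arm in a nearly optimal policy might be slightly better than it appears, in which case the aggregate criterion requires its use. The proofs are in §D.

**Theorem 4.** *Suppose that a learner has $\mathbb E[\mathcal G_T]\le\eta T$ on all Bernoulli instances. Fix such an instance, a feasible policy $y$ with $\langle y,\mu\rangle\ge V^*-\eta$, and an arm $j$ with $y^j>0$ and $0<\mu^j<1$. If $4(2+\rho)\eta\le y^j(1-\mu^j)$, then*

$$\mathbb E[N_{T+1}^j]\ge\min\Big\{\frac{y^jT}4,\ \frac{(y^j)^3\mu^j(1-\mu^j)}{128(2+\rho)^2\eta^2}\Big\}.$$

Note that the tie need only hold to within $\eta$.

Among learners with $\mathbb E[\mathcal G_T]\le B$ on all instances, let $\mathfrak R(B)$ be the least possible supremum of $\mathbb E[\mathcal R_T]$ over pure instances.

**Corollary 5.** *Let $K\ge3$. For $C\sqrt{KT\log T}\le B\le cT$,*

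$$c\,\frac{KT^2}{B^2}\ \le\ \mathfrak R(B)\ \le\ C\Big(\frac{KT^2}{B^2}+\sqrt{KT\log T}\Big).$$

*In particular, if $T\ge CK\log^3T$, then*

$$\inf_{\text{learners}}\max\Big\{\sup_{\text{all instances}}\mathbb E[\mathcal G_T],\ \sup_{\text{pure instances}}\mathbb E[\mathcal R_T]\Big\}=\Theta(K^{1/3}T^{2/3}).$$

## 6 The Simulated Instances Revisited

We apply these results to the two instances of Chen et al. (§6.1). Both have $\alpha=0.5$ and $\nu=(0,0.4,0.5,0.6)$. We report no new simulations.

**1. A tied instance.** Here $\mu=\nu$, so $\Lambda=\{1\}$, and $F$ consists of all policies with mean risk $0.5$. By Cauchy–Schwarz, $h(\cdot,1)$ is maximised over all policies at $x^k\propto c^k(1)^2$. By symmetry this point lies in $F$. Hence

$$x_\circ=\tfrac1{73}(0,24,25,24)\ \text{ for KL indices},\qquad x_\circ=\tfrac13(0,1,1,1)\ \text{ for Hoeffding indices}.$$

If each $\pi_t$ is chosen to use at most two arms, as in their implementation, then $\pi_t$ does not converge at all, since its averages converge to a policy on three arms. By Theorem 4, every learner with worst-case aggregate regret $O(\sqrt{T\log T})$ makes $\Omega(T/\log T)$ unsafe plays here in expectation.

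**2. A strict instance.** Here $\mu=(0,0.4,0.6,0.6)$ and $g_*=0.1$. The proof of Proposition 2 shows that, to leading order, all the regret of BwCR comes from arm 4. So $\mathcal U_T\sim\sqrt{200\,T\log T}$. At $T=50000$ this expression is about $10400$, and Chen et al. report at least $8000$ unsafe plays. Algorithm 1 makes $O(\log T)$ in expectation.

Two limits of this comparison should be kept in mind. Theorem 1 gives no rate of convergence. Also, Chen et al. ran Pess with KL bounds, whereas our result covers the Hoeffding form of that method.

## Appendix A. Notation and Proof Strategy

We regard the observations of each arm as an i.i.d. sequence drawn in advance. Sums involving $\pi_t$ run over $K<t\le T$. Define the *priced bonus*

$$e_t^k(\lambda)=U_t^k-\mu^k+\langle\lambda,\nu^k-L_t^k\rangle.$$

Theorems 1 and 3 both come from bounding $V_t-V^*$ above by the bonus of the policy played, and below by the bonus of a well-chosen optimal policy. All our indices satisfy $U_t^1\ge0$ and $L_t^1\le0$, so (1) is always feasible.

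**Lemma 6.** *(a) For every $\lambda\ge0$, we have $V_t-V^*\le\langle\pi_t,e_t(\lambda)-g(\lambda)\rangle$.*

*(b) There is $\lambda_t\ge0$ with $\|\lambda_t\|_1\le\rho V_t$ such that, for every $y\in F$,*

$$V_t-V^*=\max_k\{e_t^k(\lambda_t)-g^k(\lambda_t)\}\ge\langle y,e_t(\lambda_t)\rangle.$$

*Proof.* By definition,

$$U_t^k-\langle\lambda,L_t^k-\alpha\rangle=V^*+e_t^k(\lambda)-g^k(\lambda).$$

Averaging over $\pi_t$ and using the constraint in (1) gives (a). Strong duality gives $\lambda_t\ge0$ for which the maximum of the left side over $k$ equals $V_t$. The term $k=1$ then gives $\langle\lambda_t,\alpha\rangle\le V_t$, and hence the norm bound. Finally, a maximum is at least an average over $y$, and $\langle y,g(\lambda_t)\rangle=\langle\lambda_t,\sum_ky^k\nu^k-\alpha\rangle\le0$. ∎

We also use the following consequence of the strong law for martingales. If $X_t\in[0,1]$ is adapted, with conditional mean $Y_t$, then its conditional variance is at most $Y_t$. So almost surely $\sum_{t\le T}Y_t=(1+o(1))\sum_{t\le T}X_t+O(1)$. For a policy method, taking $X_t=\mathbb 1\{A_t=k\}(N_t^k)^{-p}$ with $p=0,\frac12,1$ gives

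$$\sum_t\pi_t^k=(1+o(1))N_T^k+O(1),\quad \sum_t\frac{\pi_t^k}{\sqrt{N_t^k}}\le(2+o(1))\sqrt{N_T^k}+O(1),\quad \sum_t\frac{\pi_t^k}{N_t^k}=O(\log T).\tag{2}$$

## Appendix B. Proofs for Policy Methods

All statements in this section hold almost surely, and constants may depend on the instance and the sample path.

Fix $\rho'>\rho$, with $a+\rho'b>0$ in the Hoeffding case. Let $D=\{\lambda\ge0:\|\lambda\|_1\le\rho'\}$, which contains $\Lambda$ and the unit vectors. For $k\ge2$, the weight $c^k$ is bounded away from zero on $D$. The only property of the indices that we need is the following, which we prove last.

**Lemma 7.** *For every $\delta>0$ there is $C_\delta$ such that, for all large $t$, all $k$ and all $\lambda\in D$,*

$$(c^k(\lambda)-\delta)_+\sqrt{\frac{\gamma_t}{N_t^k+\delta t}}\ \le\ e_t^k(\lambda)\ \le\ (c^k(\lambda)+\delta)\sqrt{\frac{\gamma_t}{N_t^k}}+C_\delta\frac{\gamma_t}{N_t^k}.$$

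### B.1 Proof of Theorem 1

*The maximiser.* $H$ is continuous and $F$ is compact, so a maximiser exists. Two distinct policies differ in some coordinate $k\ge2$, so each $h(\cdot,\lambda)$ is strictly concave on $F$. If $x\ne x'$ were both maximisers, choose $\lambda$ attaining $H$ at their midpoint. The value there would exceed $\frac12h(x,\lambda)+\frac12h(x',\lambda)\ge H(x)$, a contradiction.

Next suppose that $y\in F$ and $y^k>0=x_\circ^k$ for some $k\ge2$. Then

$$H((1-s)x_\circ+sy)\ge\sqrt{1-s}\,H(x_\circ)+\sqrt{sy^k}\,\min_{\lambda\in\Lambda}c^k(\lambda).$$

This exceeds $H(x_\circ)$ for small $s>0$, which is impossible. The claim about the support follows.

Now write $x_t=N_t/t$ and $\varepsilon_t=\sqrt{\gamma_t/t}$.

*Step 1: the bonus collected.* Sum the upper bound of Lemma 7, use (2) and $\gamma_t\le\gamma_T$, and let $\delta\downarrow0$. Uniformly over $\lambda\in D$,

$$\sum_t\langle\pi_t,e_t(\lambda)\rangle\le(2h(x_T,\lambda)+o(1))\sqrt{T\log T}.\tag{3}$$

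*Step 2: every limit point of $x_T$ lies in $F$.* For large $t$ we have $V_t\ge V^*$. This is clear if $V_t>1$. Otherwise $\lambda_t\in D$, so $e_t(\lambda_t)\ge0$ by Lemma 7, and Lemma 6(b) applies.

Since $\langle\pi_t,\mu\rangle=V_t-\langle\pi_t,e_t(0)\rangle$, inequality (3) gives

$$\sum_t\langle\pi_t,\mu\rangle\ge TV^*-o(T).$$

Let $u_i$ be the $i$th unit vector. For large $t$, we have $\nu_i^k-L_{t,i}^k=e_t^k(u_i)-e_t^k(0)\le e_t^k(u_i)$. So (3) and the constraint in (1) give

$$\sum_t\langle\pi_t,\nu_i\rangle\le T\alpha_i+o(T).$$

By (2), $x_T-T^{-1}\sum_t\pi_t\to0$, which proves the step.

*Step 3: the bonus on offer.* We claim that

$$\liminf_t\ (V_t-V^*)/\varepsilon_t\ge H(x_\circ).\tag{4}$$

Take any subsequence along which the ratio has a finite limit $z$. Along it $V_t\to V^*\le1$, so eventually $\lambda_t\in D$. Pass to a further subsequence on which $\lambda_t\to\lambda$ and $x_t\to x\in F$. By Lemmas 6(b) and 7,

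$$g^k(\lambda_t)\ge e_t^k(\lambda_t)-(V_t-V^*)\ge-o(1)$$

for every $k$. Hence $\lambda\in\Lambda$.

Apply Lemma 6(b) to the midpoint $y=(x+x_\circ)/2\in F$. With Lemma 7, this gives for each $\delta>0$

$$z\ge\sum_k(c^k(\lambda)-\delta)_+\,\frac{x^k+x_\circ^k}{2\sqrt{x^k+\delta}}.$$

Let $\delta\downarrow0$. We check that the $k$th term has lower limit at least $c^k(\lambda)\sqrt{x_\circ^k}$. If $x^k>0$, this follows from $x^k+x_\circ^k\ge2\sqrt{x^kx_\circ^k}$. If $x^k=0$, the term is non-negative, and it diverges unless $c^k(\lambda)x_\circ^k=0$. So $z\ge h(x_\circ,\lambda)\ge H(x_\circ)$, proving (4).

*Step 4: comparison.* We have $\sum_t\varepsilon_t\sim2\sqrt{T\log T}$. Sum Lemma 6(a), and use (3) and (4). Uniformly over $\lambda\in\Lambda$,

$$0\le\sum_t\langle\pi_t,g(\lambda)\rangle\le2\big(h(x_T,\lambda)-H(x_\circ)+o(1)\big)\sqrt{T\log T}.\tag{5}$$

Minimising over $\lambda$ gives $H(x_T)\ge H(x_\circ)-o(1)$. By Step 2, every limit point of $x_T$ therefore maximises $H$ over $F$, and so equals $x_\circ$. ∎

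### B.2 Proof of Proposition 2

Here $x_\circ$ is the point mass at $k^*$. By Theorem 1, $N_t^{k^*}\sim t$, and $N_t^k=o(t)$ for $k\ne k^*$.

*Reduction to the signed risk.* The function $h(x_\circ,\lambda)=c^{k^*}(\lambda)$ is increasing in $\lambda$. So it is minimised at

$$\lambda_0=\min\Lambda=\max_{k:\nu^k>\alpha}\frac{\mu^k-\mu^*}{\nu^k-\alpha}\ge0.$$

By (5), each arm with $g^k(\lambda_0)>0$ has $\sum_t\pi_t^k=o(\sqrt{T\log T})$.

Now let $k\ne k^*$ have $g^k(\lambda_0)=0$. If $k$ were safe, we could mix it with an arm attaining $\lambda_0$ to get mean risk exactly $\alpha$, and this would be a second optimal policy. So $k$ is unsafe and $\mu^k\ge\mu^*$, and its regret per play is $\nu^k-\alpha$. By (2),

$$\mathcal R_T=(1+o(1))\sum_t(\langle\pi_t,\nu\rangle-\alpha)+o(\sqrt{T\log T}).\tag{6}$$

Write each summand as $\langle\pi_t,\nu-L_t\rangle-s_t$, where $s_t=\alpha-\langle\pi_t,L_t\rangle\ge0$.

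*The unused slack is negligible.* Let $j$ be unsafe with $\mu^j\ge\mu^*$. By Lemma 7, $e_t^j(0)/\varepsilon_t\to\infty$, while $0\le e_t^{k^*}(0)=O(\varepsilon_t)$. So $U_t^j>U_t^{k^*}\ge\mu^*$ for large $t$.

If $s_t>0$, then $\pi_t$ is supported on maximisers of $U_t$. Hence, for large $t$, $s_t$ is at most the mass that $\pi_t$ puts on arms $k\ne k^*$ with $U_t^k\ge\mu^*$ and $L_t^k<\alpha$. For such an arm, one of the two indices is at distance at least $\Delta^k\vee\Gamma^k>0$ from its mean. Lemma 7 then forces $N_t^k\le C'\gamma_t$ for some integer $C'$. There are $O(\log T)$ plays of this kind, so the strong law of §A gives $\sum_ts_t=O(\log T)$.

*The main term.* We have $\nu^k-L_t^k=e_t^k(1)-e_t^k(0)$. By Lemma 7 and (2), the arms $k\ne k^*$ contribute $o(\sqrt{T\log T})$ to $\sum_t\langle\pi_t,\nu-L_t\rangle$. For $k^*$, Lemma 7 gives

$$\nu^*-L_t^{k^*}=\big(\sqrt{2\alpha(1-\alpha)}+o(1)\big)\varepsilon_t.$$

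The averages of $\pi_t^{k^*}$ tend to 1, so $\sum_t\pi_t^{k^*}\varepsilon_t\sim2\sqrt{T\log T}$. Substituting into (6) finishes the proof. ∎

### B.3 Proof of Lemma 7

Consider one coordinate of one arm, with mean $\theta$ and empirical mean $\widehat\theta$ after $n$ plays. Put $r=\sqrt{\gamma_t/n}$. By the law of the iterated logarithm, $|\widehat\theta-\theta|=o(r)$ as $t\to\infty$, uniformly over $1\le n\le t$.

*Hoeffding indices.* For $k\ge2$ we get $e_t^k(\lambda)=(c^k(\lambda)+o(1))r$ with $n=N_t^k$, uniformly on $D$. For the placebo, $e_t^1=0$. The lemma follows.

*KL indices.* Let $u$ be the upper bound for $\theta$, and $\sigma=\sqrt{2\theta(1-\theta)}$. It suffices to show, for small $\delta$ and large $t$, that

$$(\sigma-\delta)_+\sqrt{\gamma_t/(n+\delta t)}\le u-\theta\le(\sigma+\delta)r+C_\delta r^2.\tag{7}$$

Indeed, the lower confidence bounds follow by reflection. Adding the coordinates with weights $(1,\lambda)$ and rescaling $\delta$ then gives the lemma.

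If $\theta\in\{0,1\}$, then $\widehat\theta=\theta$ and $0\le u-\theta\le r^2$, so (7) holds.

Otherwise, $d(p\|q)=(1+o(1))(q-p)^2/\sigma^2$ as $p,q\to\theta$, and Pinsker's inequality gives $0\le u-\widehat\theta\le r$. So there is $r_0>0$ such that $|u-\theta-\sigma r|\le\delta r$ whenever $r\le r_0$ and $t$ is large. For $\delta<\sigma$, this gives (7) in that range.

For $r>r_0$, the upper bound holds with $C_\delta=r_0^{-2}$. For the lower bound, fix $q\in(\theta,1)$ with $4(q-\theta)^2\le q(1-q)r_0^2$. For large $t$,

$$d(\widehat\theta\|q)\le\frac{(q-\theta+o(r))^2}{q(1-q)}\le r^2.$$

So $u-\theta\ge q-\theta>0$, while the left side of (7) tends to zero uniformly in $n$. ∎

## Appendix C. Proofs for Reluctant Mixing

Let $U^k(n)$, $L^k(n)$ and $e^k(n,\lambda)$ be the indices and priced bonus of Algorithm 1 after $n$ plays of arm $k$. Since $\eta^{-2}\le T$, we have $w(n)\le\sqrt{\log T/n}\le W(n)$. We first state the estimates that we need for $w$.

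**Lemma 8.** *For every arm $k$, the following hold.*

*(a) The variable $Z^k=\sup_n(\mu^k-U^k(n))_++\rho\sum_i\sup_n(L_i^k(n)-\nu_i^k)_+$ has mean at most $C\eta$.*

*(b) For $\lambda\in\Lambda$ and $z\ge\eta$,*

$$\sum_{n\ge1}\mathbb E\big[(e^k(n,\lambda)-z/2)_+\big]\le C\min\{1/\eta,\ \log T/z\}.$$

### C.1 Proof of Theorem 3

Let $\mathcal E$ be the event that, for every arm, coordinate and $n\le T$, the empirical mean after $n$ plays is within $W(n)$ of the true mean. By Hoeffding's inequality and $K\le T$, we have $\mathbb P(\mathcal E^c)\le2(m+1)T^{-2}$. So $\mathcal E^c$ and the first $K$ rounds together contribute at most $CK$ to either expected regret, which is within the claimed bounds.

Write $W_t^k=W(N_t^k)$. By Cauchy–Schwarz,

$$\sum_{K<t\le T}W_t^{A_t}\le2\sqrt{2KT\log T}.\tag{8}$$

*Aggregate regret.* Fix $y\in F$. In every round, $V_t\ge V^*-\langle y,Z\rangle$. This is clear if $V_t>1$. Otherwise it follows from Lemma 6(b), since then $\|\lambda_t\|_1\le\rho$.

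Let $p_t$ be the conditional law of $A_t$. On $\mathcal E$, in both single and mixed rounds,

$$\langle p_t,\mu\rangle\ge V_t-\eta-(4+2\rho)\langle p_t,W_t\rangle,\qquad\langle p_t,\nu_i\rangle\le\alpha_i+2\langle p_t,W_t\rangle.$$

Each of the $m+1$ sums in $\mathcal G_T$ differs from its version with $p_t$ by a martingale of mean absolute value at most $\sqrt T$. Also, $\mathbb E\langle p_t,W_t\rangle=\mathbb E\,W_t^{A_t}$. Lemma 8(a) and (8) therefore give

$$\mathbb E[\mathcal G_T]\le C\eta T+C\sqrt{KT\log T}\le C\eta T.$$

*Single rounds.* From now on the instance is pure. On $\mathcal E$ we have $k^*\in\Pi_t$, so in every round

$$J_t^{k_t}\ge J_t^{k^*}\ge V^*+2(1+\rho)W_t^{k^*}.\tag{9}$$

Together with $k_t\in\Pi_t$, this gives $\Delta^{k_t}\vee\Gamma^{k_t}\le(4+2\rho)W_t^{k_t}$. By (8), the single rounds cost at most $C\sqrt{KT\log T}$. The same inequality shows that arm $k\ne k^*$ is played in at most $C\log T/(\Delta^k\vee\Gamma^k)^2$ single rounds. This gives the first term of the bound.

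*Mixed rounds.* Choose $\lambda\in\Lambda$ attaining $g_*$, and set $z^k=g^k(\lambda)+\eta\le2+\rho$. In a mixed round on $\mathcal E$, (9) and Lemma 6(a) give

$$\eta+2(1+\rho)W_t^{k^*}<V_t-V^*\le\langle\pi_t,e_t(\lambda)-g(\lambda)\rangle.$$

On $\mathcal E$ we also have $e_t^{k^*}(\lambda)\le2(1+\rho)W_t^{k^*}$, so the contribution of $k^*$ can be cancelled. This leaves $\sum_{k\ne k^*}\pi_t^k(e_t^k(\lambda)-z^k)\ge0$, and hence

$$\sum_{k\ne k^*}\pi_t^kz^k\le2\sum_{k\ne k^*}\pi_t^k\big(e_t^k(\lambda)-z^k/2\big)_+.$$

Let $M^k$ be the number of plays of $k$ in mixed rounds. Sum the last display over mixed rounds and take expectations. The type of the round, $\pi_t$ and $e_t$ are determined by the past, so $\pi_t^k$ may be replaced by $\mathbb 1\{A_t=k\}$. Arm $k$ is played at most once for each value of $N_t^k$. So Lemma 8(b) gives

$$\sum_{k\ne k^*}z^k\,\mathbb E[M^k]\le C\sum_{k\ne k^*}\min\Big\{\frac1\eta,\ \frac{\log T}{z^k}\Big\}+(2+\rho)T\,\mathbb P(\mathcal E^c).$$

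Since $z^k\ge\eta\vee g_*$ for $k\ne k^*$, we conclude that

$$\sum_{k\ne k^*}\mathbb E[M^k]\le CK\min\{\eta^{-2},\ g_*^{-2}\log T\}.$$

Each play costs at most 1, which gives the second term. ∎

### C.2 Proof of Lemma 8

(a) We use Lemma 9.3 of Lattimore & Szepesvári (2020). It states that the running means $\bar X_n$ of independent, centred, 1-subgaussian variables satisfy, for $\delta\in(0,1)$ and $v>0$,

$$\mathbb P\Big(\exists n:\ \bar X_n+\sqrt{\tfrac4n\log_+\tfrac1{n\delta}}+v\le0\Big)\le\frac{15\delta}{v^2}.$$

Apply this to twice the centred rewards, and to minus twice the centred risks, with $\delta=\eta^2$ and $v=2u$. Each supremum in $Z^k$ then exceeds $u$ with probability at most $4\eta^2/u^2$, and so has mean at most $4\eta$.

(b) We have $e^k(n,\lambda)\le(1+\rho)w(n)+\xi_n$, where $\xi_n$ is an average of $n$ centred i.i.d. variables whose range has length at most $1+\rho$. Thus

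$$(e^k(n,\lambda)-z/2)_+\le((1+\rho)w(n)-z/4)_++(\xi_n-z/4)_+.$$

By Hoeffding's inequality,

$$\sum_n\mathbb E(\xi_n-z/4)_+\le\int_{z/4}^\infty\sum_{n\ge1}e^{-2nu^2/(1+\rho)^2}\,du\le\frac{2(1+\rho)^2}z,$$

which is within both claimed bounds.

We bound the deterministic part in two ways. First, $w$ is non-increasing, so

$$\sum_nw(n)\le\frac1\eta\int_0^1\sqrt{\frac{\log(1/x)}x}\,dx=\frac{\sqrt{2\pi}}\eta.$$

Second, $w(n)\le\sqrt{\log T/n}$, so only the terms with $n\le16(1+\rho)^2\log T/z^2$ are non-zero. They sum to at most $8(1+\rho)^2\log T/z$. ∎

## Appendix D. Lower Bound

*Proof of Theorem 4.* Let $\epsilon=2(2+\rho)\eta/y^j$, which is at most $(1-\mu^j)/2$ by assumption. Form a second Bernoulli instance, marked with tildes, by raising $\mu^j$ to $\mu^j+\epsilon$. Write $N=N_{T+1}^j$.

The policy $y$ is still feasible, so $\widetilde V^*\ge V^*-\eta+\epsilon y^j$. Hence, on every sequence of actions,

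$$\sum_{t\le T}\mu^{A_t}+\epsilon N\ge T(V^*-\eta+\epsilon y^j)-\widetilde{\mathcal G}_T.$$

Take any $\lambda\in\Lambda$ for the original instance. Since $g(\lambda)\ge0$ and the two instances have the same risks,

$$\sum_{t\le T}\mu^{A_t}\le TV^*+\Big\langle\lambda,\sum_{t\le T}(\nu^{A_t}-\alpha)\Big\rangle\le TV^*+\rho\,\widetilde{\mathcal G}_T.$$

Combine these, and take expectations in the second instance. We get $\epsilon\,\widetilde{\mathbb E}[N]\ge T(\epsilon y^j-(2+\rho)\eta)$, that is, $q:=\widetilde{\mathbb E}[N]/T\ge y^j/2$.

If $p:=\mathbb E[N]/T\ge y^j/4$, we are done. Otherwise $p\le q/2$. The two instances differ only in the reward law of arm $j$, so the change-of-measure inequality of Garivier et al. (2019) reads $\mathbb E[N]\,d(\mu^j\|\mu^j+\epsilon)\ge d(p\|q)$. Moreover,

$$d(p\|q)\ge\frac{(q-p)^2}{2q}\ge\frac{y^j}{16},\qquad d(\mu^j\|\mu^j+\epsilon)\le\frac{\epsilon^2}{(\mu^j+\epsilon)(1-\mu^j-\epsilon)}\le\frac{2\epsilon^2}{\mu^j(1-\mu^j)}.$$

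Substituting the value of $\epsilon$ gives the claim. ∎

*Proof of Corollary 5.* The upper bound is Theorem 3 with $\eta=B/(CT)$.

For the lower bound, take the Bernoulli instance in which every arm $k\ge2$ has mean reward $1/2$. Give arm 2 zero risks, and give arms $3,\dots,K$ all risks equal to 1. This instance is pure, with $k^*=2$. For each $j\ge3$, the policy with mass $1/\rho$ on $j$ and the rest on arm 2 is optimal.

Apply Theorem 4 with $\eta=B/T$. Its condition holds because $B\le cT$. Since $B^2\ge T$, each of these $K-2\ge K/3$ arms is played at least $cT^2/B^2$ times in expectation. Each such play costs $1-1/\rho>0$, which gives the lower bound.

Finally, if $T\ge CK\log^3T$, then $B_0=K^{1/3}T^{2/3}$ lies in the stated range, and both bounds on $\mathfrak R(B_0)$ are of order $B_0$. So some learner keeps both regrets below $CB_0$. Conversely, every learner has either worst-case aggregate regret above $B_0$, or worst-case per-round regret on pure instances at least $cB_0$. ∎
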